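\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\pbar}{\overline{p}}
\newcommand{\psibar}{\overline{\psi}}
\newcommand{\dbar}{\overline{\delta}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{When patience backfires:\\ Learning about a changing Gaussian state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An agent with quadratic action costs buys signals of a changing Gaussian state at a price of one per unit of precision.
For Brownian and AR(1) states, patience is known to raise his demand for information and lower his long-run cost.
I show how badly both conclusions can fail for nonstationary, non-Markov states.
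Every continuous function from discount factors to~$[0,1]$ is the long-run average cost under some Gaussian process.
If a myopic agent buys average precision~$p\le0.15$, then a forward-looking agent buys at least~$4p^2/(1+p)$, and he can buy as little as a constant times~$p^2$.
The constant~$4$ is best possible for each discount factor in~$[3/4,1)$.
\end{abstract}

\section{Introduction}

This paper asks whether patient agents buy more information about a changing state, and whether they end up better off.
I use the model of \citet{Davies2024}, in which an agent chooses the precision of one costly signal per date and then tries to match the state.
Davies answers both questions positively when the state is a Brownian motion, and \citet{Davies2026} does so when it is an AR(1) process.
In both cases, the state is Markov.
Yet many states combine lasting and passing components whose weights vary over time:
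\begin{itemize}
\item \emph{Retail demand} depends on customers' tastes and on this week's weather.
\item \emph{A firm's earnings} depend on its managers' ability and on one-off events.
\end{itemize}
For such states, an early purchase can displace a later purchase that would have revealed something else.
I show that this can reverse both answers, and I bound the size of each reversal.

Section~\ref{sec:model} sets out the model, allowing any Gaussian process and normalizing the price of precision to one.
Section~\ref{sec:optimal} characterizes the optimal precisions.
It also shows that for Gauss-Markov states, stationary or not, a forward-looking agent buys at least as much in total as a myopic agent and has no higher long-run cost.

Section~\ref{sec:costs} studies costs without the Markov property.
Proposition~\ref{prop:anything} says that the long-run average cost can be \emph{any} continuous function of the discount factor~$\delta$ with values in~$[0,1]$.
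For example, there is a single process under which it equals~$\delta$ for every~$\delta\in[0,1)$.
The range cannot be enlarged for functions that vanish somewhere.
Over~$N$ dates, any given increase in patience can multiply the total cost by a factor of order~$\sqrt N$, and a matching bound holds for every process.

Section~\ref{sec:demand} studies demand.
A forward-looking agent can buy an arbitrarily small fraction of what a myopic agent buys.
However, his demand obeys a square law: if the myopic agent's average precision is~$p\le0.15$, then his is at least~$4p^2/(1+p)$.
Examples attain the exponent~$2$ for every~$\delta\in(0,1)$, and approach the constant~$4$ for every~$\delta\ge3/4$.

Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:conclusion} lists open questions.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Model}
\label{sec:model}

\subsection{The agent's environment}

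\paragraph{States and signals}
The states~$\theta_1,\theta_2,\ldots$ are jointly normal with known means and covariances.
At date~$n$, the agent chooses a finite precision~$p_n\ge0$ and observes~$s_n=\theta_n+\epsilon_n$.
The errors~$\epsilon_n\sim\mathcal N(0,1/p_n)$ are independent of each other and of the states, and~$p_n=0$ means that he observes nothing.
Let~$\Hcal_n\equiv\{s_1,\ldots,s_n\}$.
The residual variance~$R_n\equiv\Var(\theta_n\mid\Hcal_{n-1})$ and the posterior variance~$V_n\equiv\Var(\theta_n\mid\Hcal_n)$ satisfy
\[ V_n=\frac{R_n}{1+p_nR_n}. \]

\paragraph{Choices and costs}
After observing~$s_n$, the agent takes an action~$a_n$ that costs~$(a_n-\theta_n)^2$.
He also pays~$c>0$ per unit of precision.
His best action is the posterior mean, so his expected cost at date~$n$ is
\[ \psi_n\equiv V_n+cp_n. \]
Posterior variances depend on precisions but not on signal realizations, so it suffices to consider deterministic \emph{plans}~$(p_n)_{n\ge1}$.
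An agent with discount factor~$\delta\in(0,1)$ is \emph{forward-looking} and minimizes~$\sum_n\delta^{n-1}\psi_n$.
An agent with~$\delta=0$ is \emph{myopic} and minimizes each~$\psi_n$ in turn.

Dividing the states by~$c^{1/4}$ reduces the problem to one with~$c=1$, which I assume from now on.
Thus variances and costs are measured in units of~$\sqrt c$, and precisions in units of~$1/\sqrt c$.

\paragraph{Average demand and cost}
Let~$p_n(\delta)$, $V_n(\delta)$, and~$\psi_n(\delta)$ denote the values under the optimal plan.
I compare agents using
\[ \pbar_N(\delta)\equiv\frac1N\sum_{n=1}^Np_n(\delta)
\qquad\text{and}\qquad
\psibar_N(\delta)\equiv\frac1N\sum_{n=1}^N\psi_n(\delta). \]

\subsection{Discussion of modeling assumptions}

\paragraph{Undiscounted averages}
Each agent's plan is best by his own criterion, so comparing agents requires a common one.
\citet{Davies2024,Davies2026} compares their steady-state costs and precisions.
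The limits of~$\psibar_N$ and~$\pbar_N$ equal these values when a steady state is reached, and can exist when it is not.

\paragraph{Arbitrary covariances}
My bounds in Sections~\ref{sec:costs} and~\ref{sec:demand} hold for every Gaussian process.
My examples are nonstationary and include dates at which the state is known.
Proposition~\ref{prop:markov} shows that nonstationarity alone cannot make a forward-looking agent buy less, or fare worse in the long run, than a myopic agent.

\section{Optimal precisions}
\label{sec:optimal}

Given a plan, define
\[ C_{ni}\equiv\Cov(\theta_n,\theta_i\mid\Hcal_n)
\qquad\text{and}\qquad
M_i\equiv\sum_{n\ge i}\delta^{n-i}C_{ni}^2, \]
where~$0^0=1$.
A marginal unit of precision at date~$i$ lowers~$V_n$ by~$C_{ni}^2$, so~$M_i$ is its discounted value.

\begin{lemma}
\label{lem:optimal}
For each~$\delta\in[0,1)$ there is a unique optimal plan.
A plan is optimal if and only if, for each~$i$,
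\begin{equation}
M_i\le1,\quad\text{with equality if}\ p_i>0. \label{eq:kkt}
\end{equation}
The optimal plan has the following properties:
\begin{enumerate}
\item[(i)] $V_n\le1$ for each~$n$. If~$p_n>0$, then~$V_n\ge1-\delta$ and~$p_n\le1/(1-\delta)$.
\item[(ii)] $\sum_{n\le N}p_n\le\sum_{n\le N}V_n+\sum_{n>N}\delta^{n-N}V_n$ for each~$N$.
\end{enumerate}
\end{lemma}

When~$\delta=0$, condition~\eqref{eq:kkt} gives the myopic rule~$p_n=\max\{1-1/R_n,0\}$ of \citet[Lemma~1]{Davies2024}.
So every agent keeps his posterior variance at or below one, and the myopic agent buys just enough to do so.

I build my examples from \emph{blocks}, which are finite Gaussian vectors of consecutive states.
If a process consists of independent blocks, then~$C_{ni}=0$ whenever~$n$ and~$i$ lie in different blocks.
By Lemma~\ref{lem:optimal}, the agent then treats each block as if all other states were known.
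His total cost on a block is at most twice the sum of his posterior variances on it, and hence at most twice its length.
Repeating independent copies of a block turns its averages into the long-run averages of a process with periodic covariances.

The next result extends the comparison between myopic and forward-looking agents to all Markov states.

\begin{proposition}
\label{prop:markov}
Suppose~$(\theta_n)_{n\ge1}$ is a Gauss-Markov process with positive variances.
For all~$\delta\in(0,1)$ and~$N\ge1$,
\[ V_N(\delta)\le V_N(0),\qquad
\pbar_N(\delta)\ge\pbar_N(0),\qquad\text{and}\qquad
\psibar_N(\delta)\le\psibar_N(0)+\frac{\delta}{(1-\delta)N}. \]
\end{proposition}

The last term allows for purchases whose benefits arrive after date~$N$.

\section{Patience and long-run costs}
\label{sec:costs}

Suppose a passing shock~$\eta$ is the only component of today's state, and that a later state mixes~$\eta$ with a lasting component~$x$.
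A patient agent prepares by learning~$\eta$ today, and so needs no signal of the later state.
An impatient agent arrives unprepared, buys that signal, and learns a little about~$x$ as a by-product.
After many such episodes, he knows~$x$ almost perfectly while the patient agent knows nothing about it.
This difference is costly if~$x$ matters for long enough afterwards.

Whether an agent buys the later signal depends on the sign of a polynomial in~$\delta$.
The proof of Lemma~\ref{lem:trap} shows that this polynomial can be given any sign pattern.
So I can choose which agents learn~$x$ and which do not.

\begin{lemma}
\label{lem:trap}
Let~$0<\dbar<1$, let~$A$ and~$B$ be disjoint compact subsets of~$[0,\dbar]$, and let~$d\ge1$ be an integer.
There is a constant~$K$ such that, for every sufficiently large~$N$, some block of~$N$ states with prior variances at most~$4$ has
\[ \psibar_N(\delta)\le\frac{K}{\sqrt N}\ \ \text{for all}\ \delta\in A
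\qquad\text{and}\qquad
\Bigl|\psibar_N(\delta)-\sqrt{1-\dbar^{\,d}}\Bigr|\le\frac{K}{\sqrt N}\ \ \text{for all}\ \delta\in B. \]
\end{lemma}

The integer~$d$ counts the lasting components.
When~$d=1$, the state is a time-varying linear function of a two-dimensional Markov process.
So one extra dimension suffices to overturn the cost comparison in Proposition~\ref{prop:markov}.

Combining blocks yields any continuous relationship between patience and long-run cost within the unit range.

\begin{proposition}
\label{prop:anything}
Let~$f:[0,1)\to[0,1]$ be continuous.
There is a Gaussian process with prior variances at most~$4$ under which
\[ \lim_{N\to\infty}\psibar_N(\delta)=f(\delta)\quad\text{for every}\ \delta\in[0,1). \]
\end{proposition}

Choosing~$f(\delta)=\delta$ makes every increase in patience strictly harmful in the long run.
Choosing an oscillating~$f$ makes the ranking of agents switch as often as desired.

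The next result shows that the rate in Lemma~\ref{lem:trap} and the range in Proposition~\ref{prop:anything} cannot be improved.

\begin{proposition}
\label{prop:cost-bounds}
For every Gaussian process, all~$\delta,\delta'\in[0,1)$, and all~$N\ge1$,
\begin{align}
\psibar_N(\delta)&\le\sqrt N\,\psibar_N(\delta')+\frac1{\sqrt N}+\frac{\delta}{(1-\delta)N}, \label{eq:root}\\
\psibar_N(\delta)&\le1+\frac{2\,\psibar_N(\delta')}{(1-\delta)^2(1-\delta')}. \label{eq:cap}
\end{align}
\end{proposition}

Fix~$\delta'<\delta$.
Lemma~\ref{lem:trap} with~$A=\{\delta'\}$ and~$B=\{\delta\}$ gives total costs of order~$N$ for the more patient agent and at most order~$\sqrt N$ for the other.
By~\eqref{eq:root}, no process gives a larger ratio than order~$\sqrt N$, up to additive constants in the total costs.

By~\eqref{eq:cap}, if one agent's long-run cost is zero, then no agent's exceeds one.
Therefore, \emph{a continuous function~$f:[0,1)\to[0,\infty)$ that vanishes somewhere is the long-run cost under some Gaussian process if and only if~$f\le1$.}

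\section{Patience and the demand for information}
\label{sec:demand}

A forward-looking agent can also replace many weak signals with one strong signal.
Suppose the state briefly equals a lasting component~$x$, and is then mostly noise for many dates.
A forward-looking agent learns about~$x$ while it can be measured directly.
A myopic agent does not, and at each later date must buy a small precision~$y$ to offset his extra uncertainty.
The share of the state's variance due to~$x$ is then of order~$y$, so each purchase improves his knowledge of~$x$ by only order~$y^2$.
He therefore buys order~$1/y$ in total to match a purchase of order one.

The next result says that no process produces a larger gap when myopic demand is small.

\begin{proposition}
\label{prop:square}
For every Gaussian process, every~$\delta\in(0,1)$, and every~$N\ge1$,
\[ \pbar_N(\delta)\ge\frac{4\,\pbar_N(0)^2}{1+\pbar_N(0)}
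\qquad\text{whenever}\ \pbar_N(0)\le\frac2{\sqrt3}-1\approx0.155. \]
Whatever the value of~$\pbar_N(0)$, we have~$\pbar_N(\delta)\ge\pbar_N(0)-(7-4\sqrt3)$.
\end{proposition}

The proof uses only the fact that~$V_n(\delta)\le1$.
So the bound applies to every plan that meets the myopic agent's variance target.
Optimal plans can nonetheless approach it.

\begin{proposition}
\label{prop:square-sharp}
Let~$\delta\in(0,1)$, let~$\ell=\max\{1/2,\sqrt{1-\delta}\}$, and let~$\kappa>1/(\ell(1-\ell))$.
There are blocks, of various lengths~$N$, on which~$\pbar_N(0)$ is positive and arbitrarily small, and
\[ \pbar_N(\delta)\le\kappa\,\pbar_N(0)^2. \]
\end{proposition}

Thus~$\pbar_N(\delta)/\pbar_N(0)$ can be arbitrarily small for every~$\delta\in(0,1)$.
If~$\delta\ge3/4$, then any~$\kappa>4$ is allowed, so the constant in Proposition~\ref{prop:square} is best possible.

\section{Related literature}
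\label{sec:literature}

The closest papers are by \citet{Davies2024,Davies2026}, who supplies the model and proves the comparative statics that I examine.
\citet{Davies2024} also computes myopic precisions for arbitrary Gaussian processes, but treats forward-looking agents only for Brownian motion.
\citet{WeberNguyen2018} and \citet{Immorlica2021} study related problems of buying precision about a Gauss-Markov state.

Other papers find that agents can become trapped with poor information.
\citet{LiangMu2020} consider short-lived agents who choose among sources of information about a fixed state.
Their traps come from a lack of foresight, whereas in Lemma~\ref{lem:trap} foresight can be what traps the agent.
\citet{Barilla2025} finds traps for a forward-looking agent who faces a binary state and a fixed cost of updating.
My agent has no fixed cost, and his problem is convex.

Proposition~\ref{prop:anything} has a counterpart in capital theory.
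With several capital goods, a lower interest rate need not raise steady-state consumption, because producers can switch back and forth between techniques \citep{Samuelson1966}.
\citet{MasColell1989} shows that this relationship is almost unrestricted.
I borrow the form of his question and the idea of generating switches with polynomials in the discount factor.
Here the technology is fixed by Bayes' rule, and only the state's covariances can be chosen.

Condition~\eqref{eq:kkt} is a discounted version of the equivalence theorems of optimal design \citep{Pukelsheim1993}.
The proofs of~\eqref{eq:cap} and Proposition~\ref{prop:square} track a function of eigenvalues through rank-one updates, a method used by \citet{BSS2012}.
The function in the latter proof is a one-sided variant of the log-determinant divergence, which \citet{Davis2007} use to derive updates of the same form as the myopic rule.

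\section{Conclusion}
\label{sec:conclusion}

A forward-looking agent buys at least as much as a myopic agent, and fares no worse in the long run, whenever the Gaussian state is Markov.
For general Gaussian states, the long-run cost can be any continuous function of the discount factor with values in~$[0,1]$.
Demand can fall to the order of the square of its myopic level, but no further.

I have not determined whether patience can raise the long-run cost when the state is stationary but not Markov.
Nor have I found the best constant in the square law when~$\delta<3/4$.

\begin{thebibliography}{99}
\raggedright
\bibitem[Barilla(2025)]{Barilla2025}
Barilla, C. (2025). When and what to learn in a changing world. arXiv:2510.17757.

\bibitem[Batson et~al.(2012)]{BSS2012}
Batson, J., Spielman, D.~A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6):1704--1721.

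\bibitem[Davies(2024)]{Davies2024}
Davies, B. (2024). Learning about a changing state. arXiv:2401.03607, revised January 2026.

\bibitem[Davies(2026)]{Davies2026}
Davies, B. (2026). Persistence, patience and costly information acquisition. arXiv:2603.11453.

\bibitem[Davis et~al.(2007)]{Davis2007}
Davis, J.~V., Kulis, B., Jain, P., Sra, S., and Dhillon, I.~S. (2007). Information-theoretic metric learning. In \emph{Proceedings of the 24th International Conference on Machine Learning}, pages 209--216.

\bibitem[Horn and Johnson(2013)]{HornJohnson2013}
Horn, R.~A. and Johnson, C.~R. (2013). \emph{Matrix Analysis}. Cambridge University Press, second edition.

\bibitem[Immorlica et~al.(2021)]{Immorlica2021}
Immorlica, N., Kash, I.~A., and Lucier, B. (2021). Buying data over time: Approximately optimal strategies for dynamic data-driven decisions. \emph{LIPIcs}, 185:77:1--77:14.

\bibitem[Liang and Mu(2020)]{LiangMu2020}
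Liang, A. and Mu, X. (2020). Complementary information and learning traps. \emph{Quarterly Journal of Economics}, 135(1):389--448.

\bibitem[Mas-Colell(1989)]{MasColell1989}
Mas-Colell, A. (1989). Capital theory paradoxes: Anything goes. In Feiwel, G.~R., editor, \emph{Joan Robinson and Modern Economic Theory}. Macmillan.

\bibitem[Pukelsheim(1993)]{Pukelsheim1993}
Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley.

\bibitem[Samuelson(1966)]{Samuelson1966}
Samuelson, P.~A. (1966). A summing up. \emph{Quarterly Journal of Economics}, 80(4):568--583.

\bibitem[Weber and Nguyen(2018)]{WeberNguyen2018}
Weber, T.~A. and Nguyen, V.~A. (2018). A linear-quadratic Gaussian approach to dynamic information acquisition. \emph{European Journal of Operational Research}, 270(1):260--281.
\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}
\counterwithin{lemma}{section}
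\setcounter{lemma}{0}

\subsection{Ancillary results}

For any~$N$, we can write~$\theta_n=\E[\theta_n]+u_n^Tz$ for all~$n\le N$, where~$z$ is a standard normal vector in~$\mathbb R^N$.
The posterior precision matrix of~$z$ given~$\Hcal_n$ is
\[ J_n=I+\sum_{i\le n}p_iu_iu_i^T. \]
Hence~$C_{ni}=u_n^TJ_n^{-1}u_i$ and~$V_n=u_n^TJ_n^{-1}u_n$.
By the Sherman-Morrison formula, adding~$h\ge-p_i$ to~$p_i$ changes the covariance of~$\theta_k$ and~$\theta_l$ given~$\Hcal_n$, for~$n\ge i$, by
\begin{equation}
-\frac{h\Cov(\theta_k,\theta_i\mid\Hcal_n)\Cov(\theta_l,\theta_i\mid\Hcal_n)}{1+h\Var(\theta_i\mid\Hcal_n)}. \label{eq:update}
\end{equation}

\begin{lemma}
\label{lem:eigen}
Let~$J$ and~$J^*$ be positive definite~$N\times N$ matrices, and let~$\lambda_1\le\cdots\le\lambda_N$ be the eigenvalues of~$J^{-1}J^*$.
Let~$u\in\mathbb R^N$ and~$h\ge0$, and put~$R=u^TJ^{-1}u$ and~$R^*=u^T(J^*)^{-1}u$.
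\begin{enumerate}
\item[(i)] Adding~$huu^T$ to~$J^*$ moves each~$\lambda_i$ to some~$\lambda_i'\in[\lambda_i,\lambda_{i+1}]$, where~$\lambda_{N+1}=\infty$.
It raises~$\sum_i\lambda_i$ by~$hR$ and~$\sum_i\log\lambda_i$ by~$\log(1+hR^*)$.
\item[(ii)] Adding~$huu^T$ to~$J$ weakly raises each~$1/\lambda_i$.
It raises~$\sum_i1/\lambda_i$ by~$hR^*$ and~$\sum_i\log(1/\lambda_i)$ by~$\log(1+hR)$.
\item[(iii)] Adding~$huu^T$ to both matrices weakly raises each~$\min\{\lambda_i,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The~$\lambda_i$ are the eigenvalues of the symmetric matrix~$J^{-1/2}J^*J^{-1/2}$.
Part~(i) follows from interlacing under positive rank-one updates \citep[Section~4.3]{HornJohnson2013}, linearity of the trace, and the identity~$\det(J^*+huu^T)=(1+hR^*)\det J^*$.
Exchanging the two matrices gives~(ii).

By the Courant-Fischer theorem, $\lambda_i$ is the minimum, over~$i$-dimensional subspaces, of the maximum of~$w^TJ^*w/w^TJw$ over nonzero~$w$ in the subspace.
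Part~(iii) follows because~$\min\{(a+t)/(b+t),1\}\ge\min\{a/b,1\}$ for all~$a,b>0$ and~$t\ge0$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Lemma~\ref{lem:optimal}]
First suppose that a plan satisfies~\eqref{eq:kkt}.
Then~$V_n^2\le M_n\le1$.
The Cauchy-Schwarz inequality gives~$C_{ni}^2\le V_nV_i\le V_i$, so
\begin{equation}
M_i-V_i^2\le\frac{\delta V_i}{1-\delta}. \label{eq:tail}
\end{equation}
If~$p_i>0$, then~$1=M_i\le V_i/(1-\delta)$.
Since~$p_iV_i\le1$, this proves~(i).
Next,
\[ V_n=u_n^TJ_n^{-1}J_nJ_n^{-1}u_n\ge\sum_{i\le n}p_iC_{ni}^2. \]
Substituting the definition of~$M_i$ into~$\sum_{i\le N}p_i=\sum_{i\le N}p_iM_i$ and exchanging sums gives~(ii).

It remains to show that~\eqref{eq:kkt} characterizes a unique optimal plan.
If~$\delta=0$, then~$\psi_n$ is convex in~$p_n$ with derivative~$1-V_n^2$, and the claim follows.
So let~$\delta>0$.

\emph{Existence.}
The myopic plan has~$\psi_n\le2$ and so has a finite present value.
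The present value is lower semicontinuous in the product topology by Fatou's lemma.
Its sublevel sets are compact because they bound each~$p_n$.
So an optimal plan exists.

\emph{Necessity.}
Apply~\eqref{eq:update} to an optimal plan, noting that~$\Var(\theta_i\mid\Hcal_n)\le V_i$.
Raising~$p_i$ by~$h>0$ is not profitable, so~$M_i/(1+hV_i)\le1$.
If~$p_i>0$, then lowering it by a small~$h>0$ is not profitable either, so~$M_i/(1-hV_i)\ge1$.
Letting~$h\to0$ gives~\eqref{eq:kkt}.

\emph{Sufficiency and uniqueness.}
Let~$p$ satisfy~\eqref{eq:kkt}, and let~$p'\ne p$ be another plan with a finite present value.
For any vector~$w$ we have~$V_n'\ge2u_n^Tw-w^TJ_n'w$, with equality only if~$J_n'w=u_n$.
Choosing~$w=J_n^{-1}u_n$ gives
\begin{equation}
V_n'\ge V_n-\sum_{i\le n}(p_i'-p_i)C_{ni}^2. \label{eq:convex}
\end{equation}
So the present value of~$p'$ exceeds that of~$p$ by at least
\[ \sum_i\delta^{i-1}(1-M_i)(p_i'-p_i)=\sum_i\delta^{i-1}(1-M_i)p_i'\ge0, \]
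where all series converge absolutely.
Let~$n$ be the first date at which the plans differ.
If~$u_n\ne0$, then~$J_n'w-u_n=(p_n'-p_n)V_nu_n\ne0$, so~\eqref{eq:convex} is strict.
If~$u_n=0$, then~$M_n=0$ and~$p_n'>p_n=0$, so the last sum is positive.
Either way, $p'$ is strictly worse than~$p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
Starred variables refer to the myopic agent and unstarred variables to the forward-looking agent.
For~$n>1$, the state~$\theta_n$ equals~$\beta_n\theta_{n-1}$ plus a shock that is independent of earlier states, for some constant~$\beta_n$.
Let~$\gamma_n$ be the shock's variance, so that~$R_n=\beta_n^2V_{n-1}+\gamma_n$.
Now~$V_n\le\min\{R_n,1\}$ and~$V_n^*=\min\{R_n^*,1\}$.
By induction, $R_n\le R_n^*$ and~$V_n\le V_n^*$, which is the first claim.
It follows that
\begin{equation}
\frac{R_n}{R_n^*}\ge\frac{V_{n-1}}{V_{n-1}^*}. \label{eq:ratio}
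\end{equation}

\emph{Demand.}
The function~$\phi(v)\equiv1/v+\log v$ decreases on~$(0,1]$ and increases thereafter.
So~$\phi(\min\{R,1\})-\phi(R)$ is nonincreasing in~$R$, and
\[ \phi(V_n)-\phi(R_n)\ge\phi(\min\{R_n,1\})-\phi(R_n)\ge\phi(V_n^*)-\phi(R_n^*). \]
Since~$p_n=1/V_n-1/R_n$, this says that
\[ p_n-p_n^*\ge\log(V_n^*/V_n)-\log(R_n^*/R_n). \]
Summing, and using~\eqref{eq:ratio} and~$R_1=R_1^*$, gives~$\sum_{n\le N}(p_n-p_n^*)\ge\log(V_N^*/V_N)\ge0$.

\emph{Cost.}
For~$n>i$ we have~$C_{ni}=\beta_n(V_n/R_n)C_{n-1,i}$, and so~$C_{ni}=(\beta_{i+1}V_i/R_{i+1})C_{n,i+1}$.
Therefore
\[ M_{n-1}-V_{n-1}^2=\frac{\delta\beta_n^2V_{n-1}^2M_n}{R_n^2}. \]
Let~$D_n\equiv1/V_n-1/V_n^*\ge0$ and~$E_n\equiv\sum_{i\le n}(\psi_i-\psi_i^*)$.
I show by induction that
\begin{equation}
E_n\le(M_n-V_n^2)D_n. \label{eq:excess}
\end{equation}
If~\eqref{eq:excess} holds at date~$n-1$, then~\eqref{eq:ratio} gives
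\[ E_{n-1}\le\frac{M_n(R_n^*-R_n)}{R_n^2}\cdot\frac{V_{n-1}}{V_{n-1}^*}
\le M_n\Bigl(\frac1{R_n}-\frac1{R_n^*}\Bigr)=M_n(D_n-p_n+p_n^*). \]
The outer inequality also holds at~$n=1$, where both sides are zero.
Hence
\[ E_n\le M_nD_n+(1-M_n)(p_n-p_n^*)-(V_n^*-V_n). \]
The middle term is nonpositive by~\eqref{eq:kkt}, and~$V_n^*-V_n\ge V_n^2D_n$.
This proves~\eqref{eq:excess}.
Finally, $D_N\le1/V_N$ and~\eqref{eq:tail} give~$E_N\le\delta/(1-\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
\emph{Step 1: Weights.}
By the Weierstrass approximation theorem, there is a polynomial~$\pi(\delta)=\sum_{k=0}^D\pi_k\delta^k$ with~$\pi\ge2$ on~$A$ and~$\pi\le-2$ on~$B$.
For~$\epsilon\in(0,1)$ and an integer~$j\ge D+2$, define weights~$g_1,\ldots,g_{j+D}$ by
\[ g_1=1,\qquad g_j=1+\frac{\epsilon\pi_0}{2},\qquad
g_{1+k}=\epsilon\max\{-\pi_k,0\},\qquad g_{j+k}=\epsilon\max\{\pi_k,0\} \]
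for~$1\le k\le D$, with all other weights zero.
Let
\[ G(\delta)\equiv\sum_k\delta^{k-1}g_k
\qquad\text{and}\qquad
\rho(\delta)\equiv\frac{g_j}{G(\delta)}\sum_{k\ge j}\delta^{k-j}g_k. \]
Then~$\rho(\delta)=1+\epsilon\pi(\delta)+O(\epsilon^2+\dbar^{\,j-1})$ uniformly on~$[0,\dbar]$.
Fix~$\epsilon$ small and then~$j$ large, so that
\[ \rho\ge1+\epsilon\ \text{on}\ A
\qquad\text{and}\qquad
\rho\le1-\epsilon\ \text{on}\ B, \]
and so that~$1/2\le g_j\le3/2$, $\sum_kg_k\le3$, and~$g_k\le1/24$ for~$k\notin\{1,j\}$.

\emph{Step 2: The block.}
Let~$x_1,\ldots,x_d$ be independent standard normal variables, and put
\[ b^2=\frac{\epsilon(1-\dbar)}5,\qquad \beta^4=1-\dbar^{\,d},\qquad m=\lceil\sqrt N\rceil. \]
An \emph{episode} for~$x_l$ consists of~$j+D$ dates and uses a new independent variable~$\eta\sim\mathcal N(0,2)$.
Its~$k$th state is~$\sqrt{g_k}\,\eta$, except that its~$j$th state is~$\sqrt{g_j}\,\eta+bx_l$.
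The block begins with~$m$ episodes for each~$x_l$.
Its remaining states cycle through~$\beta x_1,\ldots,\beta x_d$.
The episodes occupy~$O(\sqrt N)$ dates, and all prior variances are at most~$4$.

Within an episode, I index dates by their positions.
Consider any plan with~$p_j=0$ in a given episode.
Under every posterior, that episode's~$\eta$ is independent of the~$x_l$ and of the other episodes' variables.
Therefore
\begin{equation}
M_k\le4g_k\sum_ig_i\le\frac12\quad\text{for}\ k\notin\{1,j\}. \label{eq:minor}
\end{equation}
Suppose further that the plan buys only at the episode's first date, leaving~$\eta$ with variance~$v$.
Then
\begin{equation}
M_1=v^2G(\delta)\qquad\text{and}\qquad M_j\ge\rho(\delta)M_1. \label{eq:major}
\end{equation}

\emph{Step 3: Agents in~$B$.}
Consider the plan that buys only at the first date of each episode, where it lowers the variance of~$\eta$ to~$v=G(\delta)^{-1/2}\le1$.
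Then~$M_1=1$, and~\eqref{eq:minor} holds.

This plan reveals nothing about the~$x_l$.
So an episode's~$j$th state has posterior variance~$g_jv+b^2$, and has covariance at most~$b$ with each state after the episode.
Thus
\[ M_j\le\rho(\delta)+2g_jvb^2+b^4+\frac{b^2}{1-\dbar}\le1-\epsilon+\frac{5b^2}{1-\dbar}=1. \]
At each date after the episodes, the marginal value is at most~$\beta^4/(1-\delta^d)\le1$.
So the plan satisfies~\eqref{eq:kkt} and is optimal.
It costs at most~$3$ at each date in an episode and exactly~$\beta^2$ at every other date.
This proves the claim for~$B$.

\emph{Step 4: Agents in~$A$.}
Let~$\tau\equiv\epsilon(1-\dbar)/512$.
I claim that the optimal plan has~$p_j>\tau$ in every episode.
Suppose instead that~$p_j\le\tau$ in some episode, and let tildes refer to the plan obtained by setting this~$p_j$ to zero.
All covariances between states lie in~$[-4,4]$.
So~\eqref{eq:update} gives~$|C_{ni}-\tilde C_{ni}|\le16\tau$, and therefore
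\[ |M_i-\tilde M_i|\le\frac{128\tau}{1-\dbar}=\frac\epsilon4\quad\text{for each}\ i. \]
By~\eqref{eq:minor}, we have~$M_k<1$ and hence~$p_k=0$ for~$k\notin\{1,j\}$.
The episode's first state has residual variance~$2$, so~$p_1>0$ and~$M_1=1$.
Applying~\eqref{eq:major} to the modified plan gives
\[ M_j\ge(1+\epsilon)\Bigl(1-\frac\epsilon4\Bigr)-\frac\epsilon4>1. \]
This contradicts~\eqref{eq:kkt} and proves the claim.

The agent therefore receives~$m$ signals of each~$bx_l$, with independent errors of variance at most~$3+1/\tau$.
After the episodes, each~$x_l$ has posterior variance at most~$(3+1/\tau)/(mb^2)=O(1/\sqrt N)$.
Since~$V_n\le1$ during the episodes, we have~$\sum_{n\le N}V_n=O(\sqrt N)$ uniformly on~$A$.
His total cost on the block is at most twice this sum, by Lemma~\ref{lem:optimal}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anything}]
Fix an integer~$r\ge2$ and let~$\dbar=1-1/r$.
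For~$l=1,\ldots,r$, define the disjoint compact sets
\[ A_l\equiv\{\delta\le\dbar:f(\delta)\le(l-1)/r\}
\qquad\text{and}\qquad
B_l\equiv\{\delta\le\dbar:f(\delta)\ge l/r\}. \]
Apply Lemma~\ref{lem:trap} to each pair, with a common large~$d$ and then a common large~$N$.
This gives~$r$ blocks of equal length.
The average cost on the~$l$th block is at most~$1/r$ for~$\delta\in A_l$, is within~$2/r$ of one for~$\delta\in B_l$, and lies in~$[0,2]$ for every~$\delta$.
Join independent copies of these blocks into one block~$\Gamma_r$.

Each~$\delta\le\dbar$ lies in~$B_l$ for exactly~$\lfloor rf(\delta)\rfloor$ values of~$l$, and in~$A_l$ for all but at most one of the others.
So the average cost on~$\Gamma_r$ is within~$5/r$ of~$f(\delta)$ for every~$\delta\le1-1/r$.

Now form a process from independent copies of~$\Gamma_2$, followed by independent copies of~$\Gamma_3$, and so on.
Use enough copies of~$\Gamma_r$ that their total length is at least~$r$ times the length of~$\Gamma_{r+1}$.
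Then the block in progress at date~$N$ has length~$o(N)$, and so contributes~$o(N)$ to the total cost.
For each fixed~$\delta$, the average costs on successive blocks converge to~$f(\delta)$.
Hence so does~$\psibar_N(\delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost-bounds}]
Starred variables refer to the agent with discount factor~$\delta'$ and unstarred variables to the agent with discount factor~$\delta$.
Let~$S\equiv\sum_{n\le N}p_n^*$ and~$W\equiv\sum_{n\le N}V_n^*$, so that~$S+W=N\psibar_N(\delta')$.

\emph{Inequality~\eqref{eq:root}.}
For~$i\le n$ we have~$u_i^TJ_n^{-1}u_i\le V_i\le1$, and so~$u_iu_i^T\preceq J_n$ in the positive semidefinite order.
Also~$I\preceq J_n$.
Hence~$J_n^*\preceq(1+S)J_n$, and so~$V_n\le(1+S)V_n^*$, for each~$n\le N$.
Thus
\[ \sum_{n\le N}V_n\le\min\{N,(1+S)W\}\le\sqrt{N(1+S)W}\le\frac{\sqrt N}2(1+S+W). \]
Lemma~\ref{lem:optimal} gives~$N\psibar_N(\delta)\le2\sum_{n\le N}V_n+\delta/(1-\delta)$, and~\eqref{eq:root} follows.

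\emph{Inequality~\eqref{eq:cap}.}
Write~$\log_+\lambda\equiv\max\{\log\lambda,0\}$, which is nondecreasing and~$1$-Lipschitz.
Let~$\Phi\equiv\sum_i\log_+\lambda_i$, where the~$\lambda_i$ are the eigenvalues of~$J^{-1}J^*$ for the agents' current precision matrices.
This quantity starts at zero and is never negative.

At date~$n$, first add~$p_nu_nu_n^T$ to~$J$.
Since~$\log_+\lambda=\log_+(1/\lambda)-\log(1/\lambda)$, Lemma~\ref{lem:eigen}(ii) shows that~$\Phi$ changes by at most
\[ \min\{0,\ p_nR_n^*-\log(1+p_nR_n)\}\le-p_n\max\{V_n-R_n^*,0\}, \]
where I use~$\log(1+p_nR_n)\ge p_nV_n$.
Then add~$p_n^*u_nu_n^T$ to~$J^*$.
By Lemma~\ref{lem:eigen}(i), this raises~$\Phi$ by at most~$p_n^*V_n\le p_n^*$.
Summing over dates gives
\[ \sum_{n\le N}p_n\max\{V_n-R_n^*,0\}\le S. \]

If~$p_n^*=0$, then~$R_n^*=V_n^*$.
If~$p_n^*>0$, then~$p_nV_n\le1\le V_n^*/(1-\delta')$.
In both cases, Lemma~\ref{lem:optimal}(i) gives
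\[ (1-\delta)p_n\le p_nV_n\le p_n\max\{V_n-R_n^*,0\}+\frac{V_n^*}{1-\delta}+\frac{V_n^*}{1-\delta'}. \]
Summing yields~$\sum_{n\le N}p_n\le2(S+W)/((1-\delta)^2(1-\delta'))$.
Adding~$\sum_{n\le N}V_n\le N$ gives~\eqref{eq:cap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Starred variables refer to the myopic agent.
Define
\[ k_n\equiv\min\bigl\{p_n^*,\ \max\{1-1/R_n,0\}\bigr\},\qquad
y_n\equiv p_n^*-k_n,\qquad
y\equiv\frac1N\sum_{n\le N}y_n, \]
where the maximum is zero if~$R_n=0$.
Then~$p_n\ge k_n$ because~$V_n\le1$.
Let~$a\equiv1+y$ and~$F(\lambda)\equiv\lambda-1-a\log\lambda$, and define
\[ \Phi\equiv\sum_iF(\min\{\lambda_i,1\}), \]
where the~$\lambda_i$ are again the eigenvalues of~$J^{-1}J^*$.
The function~$F$ is nonnegative and nonincreasing on~$(0,1]$, with~$F(1)=0$.
So~$\Phi$ starts at zero and is never negative.
I split the purchases at date~$n$ into three steps.

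\emph{Step 1: Both agents receive precision~$k_n$.}
This does not raise~$\Phi$, by Lemma~\ref{lem:eigen}(iii).

\emph{Step 2: The myopic agent receives precision~$y_n$.}
I claim that~$\Phi$ changes by at most
\begin{equation}
(a-1)^2-(a^2-1)y_n. \label{eq:step2}
\end{equation}
This is clear if~$y_n=0$, so suppose~$y_n>0$.
Then the forward-looking agent's variance of~$\theta_n$ is at most one after Step~1, while the myopic agent's falls from~$1/(1-y_n)$ to one in Step~2.
By Lemma~\ref{lem:eigen}(i), the sum~$\sum_iF(\lambda_i)$ changes by at most~$y_n+a\log(1-y_n)$.

The same lemma says that the intervals~$(\lambda_i,\lambda_i')$ crossed by the eigenvalues are disjoint.
On~$[1,\infty)$, the derivative~$F'$ is negative only below~$a$.
So~$\sum_iF(\max\{\lambda_i,1\})$ changes by at least
\[ \int_1^aF'(\lambda)\,\mathrm d\lambda=a-1-a\log a. \]
Now~$\Phi$ is the first of these sums minus the second.
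It therefore changes by at most
\[ y_n-(a-1)+a\log\bigl(a(1-y_n)\bigr). \]
The inequality~$\log t\le t-1$ gives~\eqref{eq:step2}.

\emph{Step 3: The forward-looking agent receives precision~$p_n-k_n$.}
The myopic agent's variance of~$\theta_n$ is now at most one.
By Lemma~\ref{lem:eigen}(ii), each~$\mu_i\equiv1/\lambda_i$ weakly rises and their sum rises by at most~$p_n-k_n$.
The function~$\mu\mapsto F(\min\{1/\mu,1\})$ is constant for~$\mu\le1$, and has derivative~$a/\mu-1/\mu^2\le a^2/4$ for~$\mu>1$.
So~$\Phi$ rises by at most~$a^2(p_n-k_n)/4$.

Average these bounds over the first~$N$ dates.
The average of~\eqref{eq:step2} is~$-y^2(1+y)$, and the average of~$p_n-k_n$ is~$\pbar_N(\delta)-\pbar_N(0)+y$.
Since~$\Phi$ ends nonnegative,
\[ \pbar_N(0)-\pbar_N(\delta)\le y-\frac{4y^2}{1+y}. \]
The right-hand side has derivative~$4/(1+y)^2-3$.
It increases up to~$y=2/\sqrt3-1$, where it attains its maximum~$7-4\sqrt3$.
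Both claims follow because~$0\le y\le\pbar_N(0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square-sharp}]
Increase~$\ell$ slightly, so that~$\ell^2>1-\delta$ and still~$\kappa>1/(\ell(1-\ell))$.
Choose~$\ell'\in(\ell,1)$, and then integers~$Q,L\ge1$, such that
\begin{equation}
\frac1{\ell(1-\ell')}+\frac{\ell'}{Q\ell(\ell'-\ell)(1-\ell')}<\kappa
\qquad\text{and}\qquad
\ell^2\sum_{k=0}^L\delta^k>1. \label{eq:parameters}
\end{equation}
Let~$y>0$ be small.
All asymptotic notation below refers to~$y\to0$ with these parameters fixed.
Put
\[ m\equiv\left\lfloor\frac{(\ell'-\ell)(1-\ell')}{(1+2\sqrt y)\,y^2\ell'}\right\rfloor. \]

\emph{Step 1: The block.}
I define the states recursively, together with a candidate plan for the forward-looking agent.
Let~$x$ be standard normal.
Let~$w$ and~$v$ be its current posterior variances under the myopic and candidate plans, and let~$\lambda\equiv v/w$.
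Initially~$\lambda=1$.
The block has~$Q$ rounds, each with four phases:
\begin{enumerate}
\item[(a)] One date with state~$x/\sqrt w$.
The myopic agent has residual variance one and buys nothing.
The candidate plan buys precision~$1/\ell-1/\lambda$, which lowers~$\lambda$ to~$\ell$.
\item[(b)] $L$ dates with state~$\sigma x/\sqrt w$, where~$\sigma\in[0,1]$ is chosen for each round in Step~2.
Neither plan buys anything.
\item[(c)] $m$ dates with state~$bx+\eta$, where~$\eta$ is a new independent normal variable at each date, and
\[ b^2=\frac{y/(1-y)+y^{3/2}}{w-v},\qquad \Var(\eta)=1-y^{3/2}-b^2v. \]
The candidate plan buys nothing and has variance~$1-y^{3/2}$.
The myopic agent has residual variance~$1/(1-y)$ and buys precision~$y$.
\item[(d)] $\lceil1/y\rceil$ dates with state zero, at which neither plan buys anything.
\end{enumerate}
While~$\lambda\le\ell'$, we have~$b^2v=O(y)$ in phase~(c), so~$\Var(\eta)>0$.
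Each date in that phase raises~$1/w$ by~$b^2/(\Var(\eta)+1/y)\le b^2y$.
It therefore raises~$\lambda$ by at most
\[ b^2vy\le\frac{(1+2\sqrt y)\,y^2\ell'}{1-\ell'}. \]
By the choice of~$m$, the ratio~$\lambda$ stays in~$[\ell,\ell']$ after the first date.
So the construction is well defined.
The paths of~$v$ and~$w$ do not depend on the values of~$\sigma$.

\emph{Step 2: The candidate plan is optimal.}
Let~$z_n$ be the part of~$V_n$ due to~$x$ under the candidate plan.
It equals~$\ell$ in phase~(a), $\sigma^2\ell$ in~(b), $O(y)$ in~(c), and zero in~(d).
The plan buys signals of~$x$ only.
So~$C_{ni}^2\le z_nz_i$ for~$n>i$, with equality when both dates are in the same round.
For a date in phases~(a)--(c), later rounds thus contribute at most~$\delta^{1/y}/(1-\delta)=O(y^2)$ to the marginal value.

In phase~(a), the marginal value is
\[ \ell^2\Bigl(1+\sigma^2\sum_{k=1}^L\delta^k\Bigr)+O(y). \]
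It is continuous in~$\sigma$, below one at~$\sigma=0$, and above one at~$\sigma=1$ by~\eqref{eq:parameters}.
It does not depend on the values of~$\sigma$ in earlier rounds.
Working backwards from the last round, choose each~$\sigma$ to make it equal one.
These choices are bounded away from zero as~$y\to0$, because~$\ell<1$.

In phase~(b), the marginal value is at most
\[ \ell^2\Bigl(1+\sigma^2\sum_{k=1}^{L-1}\delta^k\Bigr)+O(y)=1-\ell^2\sigma^2\delta^L+O(y)<1. \]
In phase~(c), it is~$(1-y^{3/2})^2+O(y^2)<1$.
In phase~(d), it is zero.
So the candidate plan satisfies~\eqref{eq:kkt} for all small~$y$.

\emph{Step 3: Average demand.}
The block has~$N=Qm(1+o(1))$ dates, so~$\pbar_N(0)=y(1+o(1))$.
The forward-looking agent buys at most~$1/\ell$ in the first round and at most~$(\ell'-\ell)/(\ell\ell')$ in each later round.
Hence
\[ \pbar_N(\delta)\le\frac1m\Bigl(\frac{\ell'-\ell}{\ell\ell'}+\frac1{Q\ell}\Bigr)
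=(1+o(1))\,y^2\Bigl(\frac1{\ell(1-\ell')}+\frac{\ell'}{Q\ell(\ell'-\ell)(1-\ell')}\Bigr). \]
By~\eqref{eq:parameters}, this is below~$\kappa\,\pbar_N(0)^2$ for all small~$y$.
\end{proof}

\end{document}
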